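# Top scoring pair classifiers: a short proof of the risk bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denis obtained rates of convergence for two top scoring pair (TSP) classifiers and for their cross-validated versions, under the misclassification risk and under a weighted risk suited to a rare class. We derive all four bounds from one elementary lemma. Its proof writes the error of an empirical conditional probability as a convex combination of two centered binomial counts, up to sign and a deterministic factor. The argument needs no conditioning on the labels, no Hoeffding inequality and no inverse moment of the class sizes. It also covers samples in which one class is absent.

**Keywords:** Top scoring pair classifier; Weighted risk; Cross-validation

## 1 Introduction

This note concerns the risk bounds of Denis (n.d.) for the top scoring pair (TSP) classifier of Geman *et al.* (2004) and its variants.

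A TSP classifier predicts a binary label by comparing the expression levels of two genes, chosen among $M$ pairs by maximizing a score. Denis shows that, with $n$ observations, the expected excess risk is $O(\sqrt{\log(M)/n})$ for the misclassification risk and $O(\sqrt{\log(M)/(np)})$ for the weighted risk, where $p$ is the probability of the rarer label. He gives similar bounds for cross-validation.

The weighted case is the delicate one, because the empirical score is normalized by the random class sizes. Denis treats the choice of the pair and the choice of its orientation separately. He then conditions on the labels, applies Hoeffding's inequality, integrates the tail bound, and estimates an inverse moment of the binomial distribution.

Related bounds are available for richer families of classifiers. Balsubramani *et al.* (2019) control empirical conditional probabilities over Vapnik–Chervonenkis classes in terms of the observed counts, with a logarithmic factor in $n$. Aghbalou *et al.* (2023) control the weighted risk with high probability through Talagrand-type inequalities, with a lower bound on $np$ and a logarithmic factor in $1/p$.

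Our purpose is to prove the three theorems of Denis by a shorter route. Identity (4) below removes the random class sizes before any probability is computed. After that, the binomial moment generating function and Jensen's inequality suffice.

The ingredients have precedents. That the original TSP rule maximizes sensitivity plus specificity is known; see the documentation of `tspair` (Leek, 2012). Inequality (5) and the use of exponential moments to bound a maximum are classical (Bousquet *et al.*, 2004; Boucheron *et al.*, 2013, Chapter 2). Identity (4) is a symmetric form of a device from self-normalized importance sampling, where the denominator of a bounded ratio is replaced by its mean. The bounds from that field do not give what is needed as they stand. For a class of probability $p$, Agapiou *et al.* (2017, Theorem 2.1) have the scale $1/\sqrt{np}$ but only in mean square, and Cardoso *et al.* (2022, Appendix A.8) have exponential tails at the larger scale $1/(p\sqrt n)$.

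Section 2 defines the classifiers. Sections 3 and 4 state the bounds for their empirical and cross-validated versions, with the theorems numbered as in Denis. Section 5 compares the arguments, and Section 6 proves the theorems.

## 2 General framework

### 2.1 Notations

Let $O=(X,Y)$ have distribution $P_0$ on $\Omega=\mathbb R^G\times\{0,1\}$, with $p=\min_y P_0(Y=y)>0$. Let $P_n$ be the empirical measure of $n$ independent copies $O^1,\dots,O^n$ of $O$.

Write $\mathcal J=\{(i,j):1\le i<j\le G\}$ and assume $M=\mathrm{card}(\mathcal J)\ge2$. For $J=(i,j)$, put $Z_J=\mathbf 1\{X_i<X_j\}$. The set $\mathcal F_J$ consists of the four $\{0,1\}$-valued functions of $Z_J$. For $t\in\mathcal F_J$, we write $t(z)$ for its value on $\{Z_J=z\}$. The union $\mathcal F_{\rm pair}=\bigcup_J\mathcal F_J$ has at most $4M$ elements.

Under a distribution $P$ on $\Omega$, the misclassification risk and the weighted risk of a classifier $t$ are

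$$R_1^{(P)}(t)=P(t(X)\ne Y),\qquad R_2^{(P)}(t)=\sum_{y=0,1}P(t(X)\ne Y\mid Y=y).$$

If $P(Y=y)=0$, we take $P(\cdot\mid Y=y)$ to be the Dirac mass at $(0,y)$, where $0$ is the origin of $\mathbb R^G$. This gives $P(Z_J=1\mid Y=y)=0$ for every $J$, which is the convention of Denis for an empty class.

### 2.2 Definition of the TSP classifiers

Fix a distribution $P$, theoretical or empirical, and set

$$\eta_J(z)=P(Y=1\mid Z_J=z),\qquad p_J(y)=P(Z_J=1\mid Y=y),$$

with $\eta_J(z)=1/2$ if $P(Z_J=z)=0$. Each pair $J$ has two scores and two associated rules:

$$\gamma_J=\sum_{z=0,1}P(Z_J=z)\,|\eta_J(z)-1/2|,\qquad \Psi_J=\mathbf 1\{\eta_J(Z_J)\ge1/2\},$$

$$\Delta_J=|p_J(1)-p_J(0)|,\qquad \Phi_J=\begin{cases}Z_J&\text{if }p_J(1)>p_J(0),\\ 1-Z_J&\text{otherwise.}\end{cases}$$

The TSP classifier $\Psi(P)$ is $\Psi_J$ for a pair maximizing $\gamma_J$. The TSP classifier $\Phi(P)$ is $\Phi_J$ for a pair maximizing $\Delta_J$. Ties are broken in any measurable way.

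**Lemma 1.** *For every $P$, the classifiers $\Psi(P)$ and $\Phi(P)$ minimize $R_1^{(P)}$ and $R_2^{(P)}$, respectively, over $\mathcal F_{\rm pair}$.*

*Proof.* Let $t\in\mathcal F_J$. Splitting according to the value of $Z_J$ gives

$$R_1^{(P)}(t)=\frac12-\sum_{z=0,1}P(Z_J=z)\,(2t(z)-1)\Big(\eta_J(z)-\frac12\Big)\ \ge\ \frac12-\gamma_J,$$

with equality for $t=\Psi_J$. Since $R_2^{(P)}(t)=1-E_P[t\mid Y=1]+E_P[t\mid Y=0]$, we also have

$$R_2^{(P)}(t)=1-\big(t(1)-t(0)\big)\big(p_J(1)-p_J(0)\big)\ \ge\ 1-\Delta_J,$$

with equality for $t=\Phi_J$. Now minimize over $J$. □

## 3 Empirical TSP classifiers

The empirical TSP classifiers are $\Psi(P_n)$ and $\Phi(P_n)$, which Denis denotes by $\widehat\Psi_{\widehat J_1}$ and $\widehat\Phi_{\widehat J_2}$. Their targets $\Psi(P_0)$ and $\Phi(P_0)$ are his $\Psi_{J_1^*}$ and $\Phi_{J_2^*}$.

### 3.1 The misclassification risk

**Theorem 1.** *For every $n\ge1$,*

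$$0\le E\Big[R_1^{(P_0)}(\Psi(P_n))-R_1^{(P_0)}(\Psi(P_0))\Big]\le4\sqrt{\frac{\log(16M)}{n}}.$$

As $\log(16M)\le5\log M$, this is $O(\sqrt{\log(M)/n})$ with an absolute constant.

### 3.2 The weighted misclassification risk

**Theorem 2.** *For every $n\ge1$,*

$$0\le E\Big[R_2^{(P_0)}(\Phi(P_n))-R_2^{(P_0)}(\Phi(P_0))\Big]\le8\sqrt{\frac{\log(16M)}{np}}.$$

In the statement of Denis, the excess risk is multiplied by the indicator that both labels occur in the sample. The excess risk is nonnegative by Lemma 1, so Theorem 2 implies that statement.

Both theorems are proved in Section 6.2.

## 4 Cross-validated TSP classifiers

### 4.1 Cross-validated risks

Let $2\le V\le n$, and fix a partition $B_1,\dots,B_V$ of $\{1,\dots,n\}$ into folds of size at least $\lfloor n/V\rfloor$. Let $P_n^{(v)}$ and $P_n^{(-v)}$ be the empirical measures of the observations inside and outside $B_v$.

Consider $L$ algorithms $\widehat t_1,\dots,\widehat t_L$, each a measurable map from empirical measures to $\mathcal F_{\rm pair}$. The error set of algorithm $\ell$, trained without fold $v$, is

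$$A_{\ell,v}=\big\{(x,y)\in\Omega:\ \widehat t_\ell(P_n^{(-v)})(x)\ne y\big\}.$$

Let $w_{v,y}$ be the indicator that label $y$ occurs in fold $v$. The cross-validated risks are

$$\widehat R_{1,n}(\ell)=\frac1V\sum_{v=1}^VP_n^{(v)}(A_{\ell,v}),\qquad \widehat R_{2,n}(\ell)=\frac1V\sum_{v=1}^V\sum_{y=0,1}w_{v,y}\,P_n^{(v)}(A_{\ell,v}\mid Y=y).$$

The oracle risks $\widetilde R_{1,n}$ and $\widetilde R_{2,n}$ are obtained by replacing $P_n^{(v)}$ with $P_0$, keeping the same $A_{\ell,v}$ and $w_{v,y}$. For $i=1,2$, cross-validation selects an index $\widehat\ell_i$ minimizing $\widehat R_{i,n}$.

### 4.2 Performance of the cross-validated classifiers

**Theorem 3.** *For every $L\ge1$,*

$$0\le E\Big[\widetilde R_{1,n}(\widehat\ell_1)-\min_\ell\widetilde R_{1,n}(\ell)\Big]\le4\sqrt{\frac{\log(4L)}{\lfloor n/V\rfloor}},\tag{1}$$

$$0\le E\Big[\widetilde R_{2,n}(\widehat\ell_2)-\min_\ell\widetilde R_{2,n}(\ell)\Big]\le8\sqrt{\frac{\log(4L)}{\lfloor n/V\rfloor\,p}}.\tag{2}$$

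These are the rates of Denis, since $\log(4L)\le3\log L$ for $L\ge2$ and both expectations vanish for $L=1$. He obtains the rate in (1) by citing Dudoit and van der Laan (2005). Section 6.3 proves both bounds directly.

## 5 Discussion

The original proofs use seven lemmas, Hoeffding's inequality and an external theorem on cross-validation. The present ones use Lemmas 1 and 2. There are two sources of simplification.

First, Lemma 1 holds for every distribution, including $P_n$. The pair and its orientation are therefore chosen by a single risk minimization, and errors of orientation need no separate analysis.

The second is identity (4). One could already shorten the original proof by using the textbook sub-Gaussian maximal inequality in place of tail integration. That version would still have to identify the law of the sample given the labels, invoke Hoeffding's lemma, set aside empty classes, and bound $E[N^{-1/2}\mathbf 1\{N>0\}]$ for a binomial class size $N$. Identity (4) replaces these four steps by a calculation with ordinary binomial counts. The effective sample size $np$ appears because the counts within the rare class have mean at most $np$.

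The rates are unchanged, and we have not optimized the numerical constants. For Theorem 1, the proof of Denis gives a smaller one.

## 6 Proof

### 6.1 A lemma on conditional frequencies

**Lemma 2.** *Let $Q$ be the empirical measure of $m\ge1$ independent draws from $P_0$. Let $C,A_1,\dots,A_K$ be fixed measurable subsets of $\Omega$, with $q=P_0(C)>0$. When $Q(C)=0$, give $Q(A_j\mid C)$ any value in $[0,1]$. Then $D=\max_{j\le K}|Q(A_j\mid C)-P_0(A_j\mid C)|$ satisfies*

$$E[D]\le2\lambda,\qquad\text{where }\lambda=\sqrt{\frac{\log(4K)}{mq}}.\tag{3}$$

*Proof.* Since $D\le1$, we may assume $\lambda\le1$. For a measurable set $B$, let $S(B)=m(Q(B)-P_0(B))$ be its centered count.

Fix $A=A_j$, and write $\widehat r=Q(A\mid C)$ and $r=P_0(A\mid C)$. We have $(1-\widehat r)\,Q(C\cap A)=\widehat r\,Q(C\setminus A)$, because both sides equal $\widehat r(1-\widehat r)Q(C)$, even when $Q(C)=0$. As $P_0(C\cap A)=qr$ and $P_0(C\setminus A)=q(1-r)$, it follows that

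$$mq\,(\widehat r-r)=(1-\widehat r)\,S(C\cap A)-\widehat r\,S(C\setminus A).\tag{4}$$

Since $\widehat r\in[0,1]$, this shows that $mqD$ is at most the largest of the $4K$ variables $\pm S(C\cap A_j)$, $\pm S(C\setminus A_j)$.

For $B\subset C$, the count $mQ(B)$ is binomial with parameters $m$ and $b=P_0(B)\le q$. Hence, for $s=\pm\lambda$,

$$E\big[e^{sS(B)}\big]=e^{-smb}\big(1+b(e^s-1)\big)^m\le e^{mb(e^s-1-s)}\le e^{mq\lambda^2},$$

where we used $1+x\le e^x$, and then $e^s-1-s\le s^2$ for $|s|\le1$. By Jensen's inequality, and bounding a maximum of exponentials by their sum,

$$e^{\lambda mq\,E[D]}\le E\big[e^{\lambda mqD}\big]\le4K\,e^{mq\lambda^2}=e^{2mq\lambda^2}.$$

Taking logarithms gives (3). □

### 6.2 Proof of Theorems 1 and 2

Let $R$ and $\widehat R$ be real functions on a finite set, minimized at $a^*$ and $\widehat a$ respectively. Since $\widehat R(\widehat a)\le\widehat R(a^*)$,

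$$0\le R(\widehat a)-R(a^*)\le(R-\widehat R)(\widehat a)+(\widehat R-R)(a^*)\le2\max|\widehat R-R|.\tag{5}$$

Let $D(C)$ be the variable $D$ of Lemma 2 for $Q=P_n$ and the sets $\{t(X)\ne Y\}$, $t\in\mathcal F_{\rm pair}$, so that $K\le4M$. By Lemma 1, inequality (5) applies to the TSP classifiers with $R=R_i^{(P_0)}$ and $\widehat R=R_i^{(P_n)}$. It gives

$$0\le R_1^{(P_0)}(\Psi(P_n))-R_1^{(P_0)}(\Psi(P_0))\le2D(\Omega),$$

$$0\le R_2^{(P_0)}(\Phi(P_n))-R_2^{(P_0)}(\Phi(P_0))\le2D(\{Y=0\})+2D(\{Y=1\}).$$

Take expectations and apply Lemma 2, with $q=1$ in the first line and $q\ge p$ in the second. □

### 6.3 Proof of Theorem 3

For $C$ equal to $\Omega$, $\{Y=0\}$ or $\{Y=1\}$, let

$$D_v(C)=\max_{\ell\le L}\big|P_n^{(v)}(A_{\ell,v}\mid C)-P_0(A_{\ell,v}\mid C)\big|.$$

Given the observations outside fold $v$, the sets $A_{1,v},\dots,A_{L,v}$ are fixed, and the observations inside the fold are still independent draws from $P_0$. Lemma 2 therefore yields

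$$E[D_v(C)]\le2\sqrt{\frac{\log(4L)}{\lfloor n/V\rfloor\,P_0(C)}}.$$

By (5) and $0\le w_{v,y}\le1$, the quantities inside the expectations in (1) and (2) are nonnegative and are bounded, respectively, by

$$\frac2V\sum_{v=1}^VD_v(\Omega)\qquad\text{and}\qquad\frac2V\sum_{v=1}^V\sum_{y=0,1}D_v(\{Y=y\}).$$

Taking expectations proves both bounds. □

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* **32**, 405–431. arXiv:1511.06196.

Aghbalou, A., Portier, F. and Sabourin, A. (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.

Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. arXiv:1905.12717.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

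Bousquet, O., Boucheron, S. and Lugosi, G. (2004). Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, Springer, 169–207.

Cardoso, G., Samsonov, S., Thin, A., Moulines, E. and Olsson, J. (2022). BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364.

Denis, C. (n.d.). Top scoring pair classifiers: asymptotics and applications. Manuscript, Laboratoire MAP5, Université Paris Descartes.

Dudoit, S. and van der Laan, M. J. (2005). Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Statistical Methodology* **2**, 131–154.

Geman, D., d'Avignon, C., Naiman, D. Q. and Winslow, R. L. (2004). Classifying gene expression profiles from pairwise mRNA comparisons. *Statistical Applications in Genetics and Molecular Biology* **3**.

Leek, J. T. (2012). *tspair: Top Scoring Pairs for Microarray Classification*. R package, Bioconductor.
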